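# Short Proofs of the Verona–Verona Theorems on Convergence of ε-Subdifferentials

Claude

*Autonomous unpublished manuscript*

We give short, self-contained proofs of two theorems of A. Verona and M. E. Verona on sequences of proper lower semicontinuous convex functions on a normed space. The first characterizes slice convergence by the convergence of ε-subdifferentials together with a normalization. The second characterizes Attouch–Wets convergence by ε-subgradients together with function values. An example in $\ell^2$ answers their question about the second theorem in the negative.

*Keywords:* convex function, ε-subdifferential, Fenchel's inequality, slice convergence, Attouch–Wets convergence.

*Mathematics Subject Classification:* 46N10, 49J52, 49J53, 52A41.

## 1. Introduction

Attouch's theorem [1] relates Mosco convergence of convex functions to convergence of their subdifferentials. In general Banach spaces, its counterpart for slice convergence is due to Attouch and Beer [2] (see also [8]), and a related result for Attouch–Wets convergence is due to Beer and Théra [7]. Verona and Verona [15] removed completeness from both results by passing to ε-subdifferentials. The proof of their slice theorem [15, Theorem 3.4] uses an integration formula along finite chains of ε-subgradients and a dual formula obtained through $X^{**}$. It also uses a maximal monotonicity theorem and a Brøndsted–Rockafellar type principle, both from [14]. We know of no other proof of this theorem.

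Our main purpose is to show that none of these tools is needed. The sets occurring in the theorem are the graph, the epigraph and the sublevel sets of the single function $f(x)+f^*(x^*)-\langle x^*,x\rangle$. Adding two Fenchel inequalities gives a lower limit inequality for $f_n(x_n)+f_n^*(x_n^*)$. Since $x_n$ and $x_n^*$ are independent in that inequality, either one can be taken from the normalizing sequence, and this separates the two summands. This argument replaces the integration, and it is carried out in Section 3. In Section 4 we give a direct proof of the Attouch–Wets theorem [15, Theorem 4.3] and answer the question that follows it in [15]. The only results we assume are the Hahn–Banach separation theorem and the Fenchel–Moreau formula.

The function $f(x)+f^*(x^*)$ is a basic example in the theory of convex representations of monotone operators [9], which has been applied to convergence problems in [13], [11] and [10]. In particular, García and Lassonde [10] use it, in reflexive spaces, to pass from convergence of functions to convergence of subdifferentials. Here it serves mainly for the opposite direction.

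## 2. Notation and preliminaries

Throughout, $X$ is a real normed space with closed unit ball $B$. The dual $X^*$ carries its norm topology, and products carry the maximum norm. The proper lower semicontinuous convex functions $X\to(-\infty,+\infty]$ form the set $\Gamma(X)$. For $f\in\Gamma(X)$, put $f^*(x^*)=\sup_x\{\langle x^*,x\rangle-f(x)\}$. The Fenchel–Moreau formula states that

$$f(x)=\sup_{x^*\in X^*}\{\langle x^*,x\rangle-f^*(x^*)\}.\tag{2.1}$$

In particular, $\operatorname{dom}f^*\neq\emptyset$. The function

$$d_f(x,x^*)=f(x)+f^*(x^*)-\langle x^*,x\rangle$$

is nonnegative (Fenchel's inequality), and it is finite exactly on $\operatorname{dom}f\times\operatorname{dom}f^*$. Following [15], with $z\in X\times X^*$ and $\varepsilon\in[0,\infty)$, we write

$$\partial_\varepsilon f=\{z:\ d_f(z)\le\varepsilon\},\qquad \partial_\bullet f=\{(\varepsilon,z):\ d_f(z)\le\varepsilon\},\qquad \partial_\sharp f=\{(\varepsilon,z):\ d_f(z)=\varepsilon\}.$$

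Thus $(x,x^*)\in\partial_\varepsilon f$ means that $f(u)\ge f(x)+\langle x^*,u-x\rangle-\varepsilon$ for all $u$. By (2.1), $\partial_\varepsilon f\ne\emptyset$ when $\varepsilon>0$.

For nonempty subsets $C_n$ of a normed space, $\operatorname{Li}C_n$ consists of the limits of sequences $c_n\in C_n$, and $\operatorname{Ls}C_n$ consists of their subsequential limits. If both equal $C$, we write $C=\operatorname{Lim}C_n$. Since $\operatorname{Li}C_n=\{c:\operatorname{dist}(c,C_n)\to0\}$, the set $\operatorname{Li}C_n$ is closed.

**Lemma 2.1.** *If $f\in\Gamma(X)$ and $\varepsilon>0$, then $\{z: d_f(z)<\varepsilon\}$ is dense in $\partial_\varepsilon f$.*

**Proof.** Let $d_f(x,x^*)\le\varepsilon$. By (2.1) there is $y^*$ with $d_f(x,y^*)<\varepsilon$. Since $d_f(x,\cdot)$ is convex, $d_f(x,(1-s)x^*+sy^*)<\varepsilon$ for $0<s\le1$. □

The next lemma is the usual sandwich theorem. It is needed only in Section 4.

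**Lemma 2.2.** *Let $g\in\Gamma(X)$, $x\in X$, $\lambda>0$ and $m\in\mathbb R$ satisfy $g(u)+\lambda\|u-x\|\ge m$ for all $u$. Then there is $v^*\in X^*$ with $\|v^*\|\le\lambda$ and $g(u)\ge m+\langle v^*,u-x\rangle$ for all $u$.*

**Proof.** Separate $\operatorname{epi}g$ from the open convex set $\{(u,t):t<m-\lambda\|u-x\|\}$. This set projects onto $X$, so the separating hyperplane is the graph of a continuous affine function $h$ with $m-\lambda\|\cdot-x\|\le h\le g$. Then $h(x)\ge m$, and the linear part $v^*$ of $h$ has norm at most $\lambda$. □

## 3. Slice convergence and set limits of ε-subdifferentials

The slice topology $\tau_S$ on $\Gamma(X)$ (see [4], [5]) is generated by two families of sets:

- $H(V,t)=\{g:\ g(x)<t\text{ for some }x\in V\}$, where $V\subseteq X$ is open and $t\in\mathbb R$;
- $M(\mu,x^*,\eta)$, where $\mu>0$, $x^*\in X^*$ and $\eta\in\mathbb R$, consisting of those $g$ whose epigraph is at positive distance from $S=\{(u,\langle x^*,u\rangle-\eta):\|u\|\le\mu\}$.

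The following description of $\tau_S$-convergence is known ([2, Theorem 3.1], [15, Proposition 3.1]). We include a proof to keep the argument self-contained.

**Proposition 3.1.** *Let $f,f_n\in\Gamma(X)$. Then $f=\tau_S\text{-}\lim f_n$ if and only if*

$$\operatorname{epi}f\subseteq\operatorname{Li}\operatorname{epi}f_n\quad\text{and}\quad\operatorname{epi}f^*\subseteq\operatorname{Li}\operatorname{epi}f_n^*.$$

**Proof.** We first show that

$$g\in M(\mu,x^*,\eta)\iff g^*(y^*)+\mu\|y^*-x^*\|<\eta\ \text{ for some }y^*\in X^*.\tag{3.1}$$

The functional $(u,t)\mapsto\langle y^*,u\rangle-t$ has supremum $g^*(y^*)$ on $\operatorname{epi}g$ and infimum $\eta-\mu\|y^*-x^*\|$ on $S$. So the inequality in (3.1) says that it separates these sets strongly, which forces their distance to be positive. Conversely, if the distance is positive, some functional $\langle v^*,u\rangle-\alpha t$ has its supremum on $\operatorname{epi}g$ below its infimum on $S$, and necessarily $\alpha\ge0$. Add a small positive multiple of $\langle w^*,u\rangle-t$, where $w^*\in\operatorname{dom}g^*$. As $S$ is bounded, this preserves the strict inequality, and it makes $\alpha>0$. Dividing by $\alpha$ proves (3.1).

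Each generating set is therefore defined by requiring $\operatorname{epi}g$ or $\operatorname{epi}g^*$ to meet a given open set. Hence the two inclusions imply $\tau_S$-convergence.

Conversely, assume $\tau_S$-convergence. The sets $H(V,t)$ give the first inclusion, and in particular a bounded sequence $(a_n,t_n)\in\operatorname{epi}f_n$. Fix $x^*\in\operatorname{dom}f^*$. There is $K>0$ such that

$$f_n^*(y^*)\ge\langle y^*,a_n\rangle-t_n\ge-K(1+\|y^*-x^*\|)\quad\text{for all }n\text{ and }y^*.$$

Let $\eta>f^*(x^*)$ and $\mu>K$. By (3.1), $f\in M(\mu,x^*,\eta)$, so for large $n$ there is $y_n^*$ with $f_n^*(y_n^*)+\mu\|y_n^*-x^*\|<\eta$. Then $(y_n^*,\eta)\in\operatorname{epi}f_n^*$ and $\|y_n^*-x^*\|\le(\eta+K)/(\mu-K)$. Since $\mu$ is arbitrarily large, $(x^*,\eta)$ belongs to the closed set $\operatorname{Li}\operatorname{epi}f_n^*$. The second inclusion follows. □

Fix $f,f_n\in\Gamma(X)$ and write $d=d_f$, $d_n=d_{f_n}$ and $D=\operatorname{dom}f\times\operatorname{dom}f^*$. A sequence $(a_n,a_n^*)\in\operatorname{dom}f_n\times\operatorname{dom}f_n^*$ is *normalizing* if it converges to some $(a,a^*)\in D$ with $f_n(a_n)\to f(a)$ and $f_n^*(a_n^*)\to f^*(a^*)$.

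A *recovery sequence* for $z\in D$ is a sequence $z_n\in\operatorname{dom}f_n\times\operatorname{dom}f_n^*$ with $z_n\to z$ and $\limsup d_n(z_n)\le d(z)$. By continuity of the pairing, for $z_n=(x_n,x_n^*)\to z=(x,x^*)$ the last inequality is equivalent to

$$\limsup\,[f_n(x_n)+f_n^*(x_n^*)]\le f(x)+f^*(x^*).\tag{3.2}$$

We shall use the condition

**(R)** every point of $D$ has a recovery sequence.

The next lemma applies a classical device from the duality theory of epiconvergence (cf. [12]) to the self-conjugate function $f(x)+f^*(x^*)$. A related observation about self-dual Lagrangians appears in [11].

**Lemma 3.2.** *Assume* (R). *If $x_n\to x$ in $X$ and $x_n^*\to x^*$ in $X^*$, then*

$$\liminf\,[f_n(x_n)+f_n^*(x_n^*)]\ge f(x)+f^*(x^*).$$

*Equivalently, $\liminf d_n(x_n,x_n^*)\ge d(x,x^*)$.*

**Proof.** Let $(y_n,y_n^*)$ be a recovery sequence for $(y,y^*)\in D$. Adding Fenchel's inequalities at $(x_n,y_n^*)$ and $(y_n,x_n^*)$ gives

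$$f_n(x_n)+f_n^*(x_n^*)\ge\langle y_n^*,x_n\rangle+\langle x_n^*,y_n\rangle-[f_n(y_n)+f_n^*(y_n^*)].$$

By (3.2), the lower limit of the left side is at least

$$[\langle y^*,x\rangle-f^*(y^*)]+[\langle x^*,y\rangle-f(y)].$$

Take the supremum over $y^*\in\operatorname{dom}f^*$ and $y\in\operatorname{dom}f$, and use (2.1). □

**Theorem 3.3** ([15, Theorem 3.4]). *For a normed space $X$ and $f,f_n\in\Gamma(X)$, the following are equivalent:*

1. *$f=\tau_S\text{-}\lim f_n$;*
2. *$\partial_\sharp f\subseteq\operatorname{Li}\partial_\sharp f_n$, and a normalizing sequence exists;*
3. *$\partial_\bullet f=\operatorname{Lim}\partial_\bullet f_n$, and a normalizing sequence exists;*
4. *$\partial_\varepsilon f=\operatorname{Lim}\partial_\varepsilon f_n$ for all $\varepsilon>0$, and a normalizing sequence exists.*

**Proof.** *Step 1: each of the conditions on set limits in (2), (3), (4) is equivalent to* (R).

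Let $z\in D$. The conditions in (2) and (3) give $(d(z),z)\in\operatorname{Li}\partial_\bullet f_n$ at once. So does the condition in (4), since it puts $(\varepsilon,z)$ in this closed set for every $\varepsilon>d(z)$. Thus $z$ has a recovery sequence.

Conversely, assume (R). By Lemma 3.2, a recovery sequence for $z$ satisfies $d_n(z_n)\to d(z)$. This gives

$$\partial_\sharp f\subseteq\operatorname{Li}\partial_\sharp f_n,\qquad \partial_\bullet f\subseteq\operatorname{Li}\partial_\bullet f_n,\qquad \{d<\varepsilon\}\subseteq\operatorname{Li}\partial_\varepsilon f_n\quad(\varepsilon>0).$$

By Lemma 2.1, the last inclusion extends to $\partial_\varepsilon f$. Subsequences of $(f_n)$ inherit (R), so Lemma 3.2 also gives $\operatorname{Ls}\partial_\bullet f_n\subseteq\partial_\bullet f$ and $\operatorname{Ls}\partial_\varepsilon f_n\subseteq\partial_\varepsilon f$.

*Step 2: (1) holds if and only if* (R) *holds and a normalizing sequence exists.*

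By Proposition 3.1, (1) says that each $(x,x^*)\in D$ is the limit of a sequence $(x_n,x_n^*)\in\operatorname{dom}f_n\times\operatorname{dom}f_n^*$ with

$$\limsup f_n(x_n)\le f(x),\qquad\limsup f_n^*(x_n^*)\le f^*(x^*).\tag{3.3}$$

If so, adding these inequalities gives (R). Lemma 3.2 and (3.3) then force $f_n(x_n)\to f(x)$ and $f_n^*(x_n^*)\to f^*(x^*)$, so the sequence is normalizing.

Conversely, assume (R) and let $(a_n,a_n^*)$ be normalizing. Let $(x_n,x_n^*)$ be a recovery sequence for $(x,x^*)\in D$. Apply Lemma 3.2 to the mixed sequences $(x_n,a_n^*)$ and $(a_n,x_n^*)$. Cancelling the convergent terms $f_n^*(a_n^*)$ and $f_n(a_n)$, we get

$$\liminf f_n(x_n)\ge f(x),\qquad\liminf f_n^*(x_n^*)\ge f^*(x^*).$$

Together with (3.2), these inequalities give (3.3). □

**Remark 3.4.** Condition (R) alone is equivalent to the existence of real numbers $c_n$ with $f=\tau_S\text{-}\lim(f_n-c_n)$. Indeed, subtracting $c_n$ does not change $d_n$. If (R) holds and $(a_n,a_n^*)$ is a recovery sequence for some $(a,a^*)\in D$, then $d_n(a_n,a_n^*)\to d(a,a^*)$, so the choice $c_n=f_n(a_n)-f(a)$ makes this sequence normalizing for $(f_n-c_n)$.

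## 4. The Attouch–Wets case

For subsets $A,C$ of a normed space and $\rho>0$, let

$$e_\rho(C,A)=\sup\{\operatorname{dist}(c,A):c\in C,\ \|c\|\le\rho\},\qquad \operatorname{haus}_\rho(A,C)=\max\{e_\rho(A,C),e_\rho(C,A)\},$$

with $\sup\emptyset=0$. We write $f=\tau_{AW}\text{-}\lim f_n$ if $\operatorname{haus}_\rho(\operatorname{epi}f,\operatorname{epi}f_n)\to0$ for every $\rho>0$. Put

$$\Delta_\varepsilon(f)=\{(x,f(x),x^*):(x,x^*)\in\partial_\varepsilon f\}.$$

The proof of Theorem 4.2 in [15] uses the variational principle of [14] and two theorems of Beer, on the continuity of conjugation [3] and on Lipschitz regularization [6]. We use none of them. For (2)⇒(1) we do keep the idea, taken from [7] and [15], of testing at approximate minimizers of $f+\lambda\|\cdot-x\|$. For (1)⇒(2), a convex combination and the following standard observation suffice.

**Lemma 4.1.** *Let $g\in\Gamma(X)$, $y\in\operatorname{dom}g$ and $\varepsilon>0$. If $g\ge g(y)-\varepsilon$ on $y+B$, then $(y,v^*)\in\partial_\varepsilon g$ for some $v^*$ with $\|v^*\|\le\varepsilon$.*

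**Proof.** If $r=\|u-y\|>1$, convexity and the hypothesis at $y+(u-y)/r$ give $g(u)\ge g(y)-\varepsilon r$. Hence $g(u)+\varepsilon\|u-y\|\ge g(y)-\varepsilon$ for all $u$, and Lemma 2.2 applies. □

**Theorem 4.2** ([15, Theorem 4.3]). *For a normed space $X$ and $f,f_n\in\Gamma(X)$, the following are equivalent:*

1. *$f=\tau_{AW}\text{-}\lim f_n$;*
2. *for each $\varepsilon>0$, $\limsup_n e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(f_n))\le\varepsilon$ for all sufficiently large $\rho$.*

**Proof.** Since $e_\rho$ increases with $\rho$, we may read (2) as holding for all $\rho>0$.

(1)⇒(2). Fix $\varepsilon,\rho>0$. For $\theta>0$ put $\kappa=(1+\rho)\theta$ and $s=4\kappa/\varepsilon$, and take $\theta$ so small that $\kappa\le1$ and $\theta+2s\le1$. Let $R=3\rho+\varepsilon+2$, and let $n$ be so large that $\operatorname{haus}_R(\operatorname{epi}f,\operatorname{epi}f_n)<\theta$.

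Take $(x,f(x),x^*)\in\Delta_\varepsilon(f)$ of norm at most $\rho$. Set $\ell(u)=f(x)+\langle x^*,u-x\rangle$ and $g=f_n-\ell$, so that $f\ge\ell-\varepsilon$. Approximating $(x,f(x))$ from $\operatorname{epi}f_n$, we find $a$ with $\|a-x\|\le\theta$ and $g(a)\le\kappa$. Moreover,

$$m:=\inf_{x+2B}g\ge-\varepsilon-\kappa.$$

Otherwise $\operatorname{epi}f_n$ would contain a point $(u,\ell(u)-\varepsilon-\kappa)$ with $u\in x+2B$. Such a point has norm at most $R$, and its distance from $\operatorname{epi}(\ell-\varepsilon)\supseteq\operatorname{epi}f$ is at least $\kappa/(1+\rho)=\theta$, a contradiction.

Choose $b\in x+2B$ with $g(b)\le\min\{g(a),m+\varepsilon/2\}$, and let $y=(1-s)a+sb$. Then $\|y-x\|\le\theta+2s\le1$ and $-\varepsilon-\kappa\le g(y)\le\kappa$. Also,

$$g(y)-m\le(1-s)(\varepsilon+2\kappa)+s\varepsilon/2\le\varepsilon.$$

As $y+B\subseteq x+2B$, Lemma 4.1 gives $y^*=x^*+v^*$ with $(y,y^*)\in\partial_\varepsilon f_n$ and $\|y^*-x^*\|\le\varepsilon$. Finally, $|f_n(y)-f(x)|\le|g(y)|+\rho\|y-x\|$. Therefore

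$$e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(f_n))\le\varepsilon+\kappa+(1+\rho)(\theta+2s),$$

and the right side tends to $\varepsilon$ as $\theta\to0$.

(2)⇒(1). Fix $\rho>0$. Since $f$ has a continuous affine minorant, there is $K>0$ such that

$$f(y)\ge-K(1+\|y-x\|)\qquad(y\in X,\ x\in\rho B).\tag{4.1}$$

Let $\lambda>K$ and $0<\delta<1$. The function $m(x)=\inf_u\{f(u)+\lambda\|u-x\|\}$ is bounded on $\rho B$. For each $x\in\rho B$, choose $y$ and, by Lemma 2.2, $y^*$ with $\|y^*\|\le\lambda$ such that

$$f(y)+\lambda\|y-x\|\le m(x)+\delta,\qquad f(u)\ge m(x)+\langle y^*,u-x\rangle\quad(u\in X).\tag{4.2}$$

These inequalities give $(y,f(y),y^*)\in\Delta_\delta(f)$. By (4.1) and (4.2), the norm of this triple is at most some $R$ independent of $x$ and $\delta$. By (2), for all $n$ beyond an index independent of $x$, the triple lies within $2\delta$ of some $(y_n,f_n(y_n),y_n^*)\in\Delta_\delta(f_n)$.

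Fix such an $n$, and let $(x,t)$ be a point of $\operatorname{epi}f\cup\operatorname{epi}f_n$ of norm at most $\rho$. We claim that $m(x)\le t+C\delta$, where $C=2\rho+4R+7$. This is clear if $t\ge f(x)$. If $t\ge f_n(x)$, then

$$t\ge f_n(y_n)+\langle y_n^*,x-y_n\rangle-\delta\ge f(y)+\langle y^*,x-y\rangle-C\delta\ge m(x)-C\delta,$$

the last step being (4.2) with $u=y$.

Consequently $f(y)+\lambda\|y-x\|\le t+(C+1)\delta$. With $t'=t+(C+3)\delta$, we have $(y,t')\in\operatorname{epi}f$ and $(y_n,t')\in\operatorname{epi}f_n$. Using (4.1) to bound $\|y-x\|$, we see that both points lie within

$$\frac{\rho+K+(C+1)\delta}{\lambda-K}+(C+3)\delta$$

of $(x,t)$. This number therefore bounds $\limsup_n\operatorname{haus}_\rho(\operatorname{epi}f,\operatorname{epi}f_n)$. Let $\delta\to0$ and then $\lambda\to\infty$. □

Verona and Verona ask whether the upper limit in (2) can be required to be $0$. It cannot, even in Hilbert space.

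**Example 4.3.** For $x=(\xi_k)\in\ell^2$, let $f(x)=\sup_k k\max\{\xi_k-1,0\}$. Let $f_n(x)=f(x)$ if $\xi_n\le1$, and $f_n(x)=+\infty$ otherwise. These functions belong to $\Gamma(\ell^2)$, and $\operatorname{epi}f_n\subseteq\operatorname{epi}f$. If $f(x)\le t\le\rho$, then replacing $\xi_n$ by $\min\{\xi_n,1\}$ moves $(x,t)$ into $\operatorname{epi}f_n$, over a distance of at most $\rho/n$. Hence $f=\tau_{AW}\text{-}\lim f_n$.

Now let $0<\varepsilon\le1$ and $x=(1+\varepsilon/n)u_n$, where $u_n$ is the $n$-th unit vector. Since $f(x)=\varepsilon$ and $\inf f=0$, the point $(x,\varepsilon,0)$ belongs to $\Delta_\varepsilon(f)$, and its norm is at most $2$. On $x+B$, all coordinates other than the $n$-th are at most $1$, so $f_n$ takes only the values $0$ and $+\infty$ there. Thus

$$e_\rho(\Delta_\varepsilon(f),\Delta_\varepsilon(f_n))\ge\varepsilon\qquad\text{for all }n\text{ and all }\rho\ge2.$$

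The bound in Theorem 4.2(2) is therefore attained for every $\varepsilon\in(0,1]$.
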